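# A SHORT CONVERGENCE PROOF FOR THE PROXIMAL-PROJECTION PARTIAL BUNDLE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal-projection partial bundle method of Tang, Jian and Li minimizes the maximum of finitely many convex functions on $\mathbb R^n$ over a closed convex set. Their main theorem states that, for positive tolerances and a bounded initial level set, the method stops after finitely many iterations at an approximately optimal point. We give a short, self-contained proof, in which one scalar sequence controls both the null steps and the bundle resets. The proof requires only that the objective be bounded below on the feasible set. It also sharpens the bound on the number of resets, and it covers the version with subgradient aggregation without the rule that protects the reset cut from deletion.

*2020 Mathematics Subject Classification.* 90C25, 90C47, 65K05.

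*Key words and phrases.* Minimax problem, partial bundle method, proximal-projection, bundle reset, finite termination.

## 1. Introduction

Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex, possibly nonsmooth, and let $C\subseteq\mathbb R^n$ be nonempty, closed and convex. This paper concerns the problem

$$\min\{f(x):x\in C\},\qquad f:=\max\{f_1,\dots,f_m\}. \tag{1}$$

When $m$ is large, evaluating $f$ at every trial point is expensive. Gaudioso et al. [5] therefore introduced a bundle method for the unconstrained problem in which a cut may come from a single component, and the bundle is reset when the model becomes unreliable. Kiwiel [9] placed that method in a framework of partially inexact oracles, and corrected and strengthened its convergence results. Tang, Jian and Li [13] combined partial cuts and resets with a new descent test and with the proximal-projection technique of [7], which handles the model and the constraint in separate subproblems.

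The main result of [13] is its Theorem 3.7: if the level set

$$\mathcal L:=\{x\in C:f(x)\le f(x^1)\}$$

of the starting point is bounded, then the method stops after finitely many iterations at an approximately optimal point. The only proof known to us is the original one. It passes through five lemmas and an intermediate theorem, and refers to [12] for the final step. Resets are bounded by estimating the distances of two auxiliary sequences from the stability center, together with the aggregate subgradients. Null steps are treated by a separate limit analysis, which involves two sequences of optimal values and the normal vectors to $C$.

We prove the same theorem for the same algorithm from one short lemma. The lemma concerns the gap $w_k$ between the objective value at the center and the optimal value of the projection subproblem, and it rests on two observations.

* The gap dominates the error whose size triggers a reset. After a reset it is at most a multiple of the proximal parameter, and null steps do not increase it. Hence resets cannot make the proximal parameter arbitrarily small while the centers stay bounded.
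* The usual monotonicity inequality for null steps discards a nonnegative term. If this term is kept, the same inequality also controls the violation of the new cut, and no separate analysis of linearization errors is needed.

The argument assumes only that $f$ is bounded below on $C$, which is weaker than boundedness of $\mathcal L$.

The tools are classical. The quantity $w_k$ is the standard optimality measure of [6], and it drives the rate analyses of Du and Ruszczyński [4] and Díaz and Grimmer [2]. The growth of the subproblem value along null steps, and its use to show that successive points approach each other, appear in [1], in [7, 10] for alternating linearizations, and in [13, Lemma 3.2]. Related one-step estimates are given by Du et al. [3, Lemma 3.1] and by Liao and Zheng [11, Lemma 2], for methods without resets. Bounding the length of the path by the total decrease is also a known device; see, e.g., [8]. Our contribution is to arrange these tools so that one estimate settles both resets and null steps.

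Section 2 recalls the algorithm, and Section 3 contains the proof. Section 4 treats subgradient aggregation, and Section 5 concludes.

## 2. The algorithm

A *linearization* of a convex function $F$ at $y$ is an affine function $F(y)+\langle g,\cdot-y\rangle$ with $g\in\partial F(y)$. At iteration $k$ the method holds a stability center $x^k\in C$, a proximal parameter $t_k>0$, a model $\varphi_k$ of $f$, and an affine model $\psi_k$ of the indicator function of $C$. We write

$$q_k:=\frac1{2t_k}\|\cdot-x^k\|^2 .$$

The following is Algorithm 2.1 of [13]. We represent the bundle by the maximum $\varphi_k$ of its cuts, and write the scan through the components as one step.

**Algorithm 2.1** (Tang, Jian and Li [13]).

**Step 0. Initialization.** Choose $x^1\in C$, $\epsilon>0$, $\eta>0$, $\bar t>0$, $\sigma>1$ and $\alpha\in(0,1)$. Let $\varphi_1$ be a linearization of $f$ at $x^1$. Put $\psi_1:=0$, $t_1:=\bar t$ and $k:=1$.

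**Step 1. Proximal point.** Compute $z^{k+1}:=\arg\min_{\mathbb R^n}(\varphi_k+\psi_k+q_k)$ and put

$$p_f^k:=-\nabla\psi_k-\nabla q_k(z^{k+1}),\qquad \bar f_k:=\varphi_k(z^{k+1})+\langle p_f^k,\cdot-z^{k+1}\rangle. \tag{2}$$

**Step 2. Projection.** Compute $y^{k+1}:=\arg\min_{C}(\bar f_k+q_k)$ and put

$$p_C^k:=-p_f^k-\nabla q_k(y^{k+1}),\qquad \bar\delta_k:=\langle p_C^k,\cdot-y^{k+1}\rangle. \tag{3}$$

**Step 3. Stopping test.** Put

$$p^k:=p_f^k+p_C^k=\frac{x^k-y^{k+1}}{t_k},\qquad v_k:=\bar f_k(y^{k+1})-f(x^k),\qquad \epsilon_k:=-v_k-t_k\|p^k\|^2. \tag{4}$$

If $\|p^k\|\le\eta$ and $\epsilon_k\le\epsilon$, stop. Otherwise perform the one of Steps 4–6 that applies, increase $k$ by one, and return to Step 1.

**Step 4. Reset.** This step applies if $\|p^k\|\le\eta$ and $\epsilon_k>\epsilon$. Let $\varphi_{k+1}$ be a linearization of $f$ at $x^k$, and put $\psi_{k+1}:=0$, $x^{k+1}:=x^k$, $t_{k+1}:=t_k/\sigma$.

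**Step 5. Null step.** This step applies if $\|p^k\|>\eta$ and a scan of the components, in any order, finds an index $i$ with

$$f_i(y^{k+1})>f(x^k)+\alpha v_k. \tag{5}$$

Let $h_k$ be a linearization of $f_i$ at $y^{k+1}$. Put $\varphi_{k+1}:=\max\{\varphi_k,h_k\}$, $\psi_{k+1}:=\bar\delta_k$, $x^{k+1}:=x^k$, $t_{k+1}:=t_k$.

**Step 6. Descent step.** This step applies if $\|p^k\|>\eta$ and no index satisfies (5). Let $h_k$ be a linearization of $f$ at $y^{k+1}$. Put $\varphi_{k+1}:=\max\{\varphi_k,h_k\}$, $\psi_{k+1}:=\bar\delta_k$, $x^{k+1}:=y^{k+1}$, $t_{k+1}:=\bar t$.

We reserve the term *null step* for Step 5, so a reset is not counted as a null step.

A few facts can be read off from the construction. Every cut lies below $f$. The optimality conditions of the two subproblems say that $p_f^k\in\partial\varphi_k(z^{k+1})$ and that $p_C^k$ is normal to $C$ at $y^{k+1}$. Thus

$$\bar f_k\le\varphi_k\le f\ \text{ on }\mathbb R^n,\qquad \bar\delta_k\le0\ \text{ on }C, \tag{6}$$

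and in particular

$$\varphi_{k+1}\ge\max\{\bar f_k,h_k\}\quad\text{after a null step.} \tag{7}$$

The formulas for $p_f^k$ and $p_C^k$ make the gradients of two convex quadratics vanish, so that, over $\mathbb R^n$,

$$z^{k+1}\text{ minimizes }\bar f_k+\psi_k+q_k,\qquad y^{k+1}\text{ minimizes }\bar f_k+\bar\delta_k+q_k. \tag{8}$$

Finally, the affine function $\bar f_k+\bar\delta_k$ has gradient $p^k$ and, by (4), value $f(x^k)-\epsilon_k$ at $x^k$. By (6) it lies below $f$ on $C$, that is,

$$f(u)\ge f(x^k)-\epsilon_k+\langle p^k,u-x^k\rangle\qquad\text{for all }u\in C. \tag{9}$$

Taking $u=x^k$ gives $\epsilon_k\ge0$, and hence $-v_k\ge t_k\|p^k\|^2$.

## 3. Global convergence

Define the gap

$$w_k:=f(x^k)-(\bar f_k+q_k)(y^{k+1})=\epsilon_k+\frac{t_k}{2}\|p^k\|^2 .$$

Since $\epsilon_k\ge0$, we get from (4)

$$0\le\epsilon_k\le w_k,\qquad -v_k\le2w_k,\qquad \|y^{k+1}-x^k\|^2\le2t_kw_k. \tag{10}$$

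**Lemma 3.1.** (i) *If iteration $k$ is a null step, then*

$$w_k-w_{k+1}\ \ge\ \max\{0,(h_k-\bar f_k)(z^{k+2})\}+\frac{1}{2t_k}\|z^{k+2}-y^{k+1}\|^2. \tag{11}$$

(ii) *If $t_k<\bar t$, then $w_k\le t_k\|g\|^2/2$ for some $g\in\partial f(x^k)$.*

*Proof.* (i) Iterations $k$ and $k+1$ have the same center $x$, parameter $t$ and proximal term $q$. Write $z:=z^{k+2}$. By (8), the quadratic $\bar f_k+\bar\delta_k+q$ attains its minimum at $y^{k+1}$, where its value is $f(x)-w_k$. Therefore

$$(\bar f_k+\bar\delta_k+q)(z)=f(x)-w_k+\frac1{2t}\|z-y^{k+1}\|^2 .$$

Since $\psi_{k+1}=\bar\delta_k$, relation (8) at iteration $k+1$ and the inequality $\bar\delta_k(y^{k+2})\le0$ give

$$(\bar f_{k+1}+\bar\delta_k+q)(z)\le(\bar f_{k+1}+\bar\delta_k+q)(y^{k+2})\le f(x)-w_{k+1}.$$

Subtract the first display from the second. Then (11) follows, because $\bar f_{k+1}(z)=\varphi_{k+1}(z)\ge\max\{\bar f_k(z),h_k(z)\}$ by (2) and (7).

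(ii) Since $t_k<\bar t$, there is a reset at some iteration $j<k$ that is followed only by null steps before iteration $k$. Thus $x^{j+1}=x^k$, $t_{j+1}=t_k$, and $w_k\le w_{j+1}$ by (i). The model $\varphi_{j+1}=f(x^k)+\langle g,\cdot-x^k\rangle$, with $g\in\partial f(x^k)$, is affine, so it equals $\bar f_{j+1}$. With $s:=y^{j+2}-x^k$ we obtain

$$w_{j+1}=-\langle g,s\rangle-\frac{\|s\|^2}{2t_k}\le\frac{t_k}{2}\|g\|^2. \qquad\square$$

To bound gradients we use an elementary remark. If $a\le f$ is affine, then for every $y$,

$$a(y)+\|\nabla a\|=\max_{\|u-y\|\le1}a(u)\le\max_{\|u-y\|\le1}f(u). \tag{12}$$

The finite convex function $f$ is continuous, so the right-hand side is bounded above when $y$ ranges over a bounded set.

**Theorem 3.2.** *Suppose that $f$ is bounded below on $C$. For any $\epsilon>0$ and $\eta>0$, Algorithm 2.1 stops at a finite iteration $k^*$, with*

$$\|p^{k^*}\|\le\eta\quad\text{and}\quad\epsilon_{k^*}\le\epsilon .$$

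*The final center $x^{k^*}$ belongs to $C$ and satisfies*

$$f(x^{k^*})\le f(u)+\eta\|u-x^{k^*}\|+\epsilon\qquad\text{for all }u\in C. \tag{13}$$

*Proof.* At termination, (13) follows from (9). Suppose that the algorithm never stops.

*The centers are bounded.* At a descent step, (5) fails for every $i$, and $\|p^k\|>\eta$. Hence

$$f(x^k)-f(x^{k+1})\ \ge\ -\alpha v_k\ \ge\ \alpha t_k\|p^k\|^2\ \ge\ \alpha\eta\|x^{k+1}-x^k\|\ \ge\ \alpha\eta^2t_k. \tag{14}$$

No other step moves the center, so summation gives $\alpha\eta\|x^k-x^1\|\le f(x^1)-\inf_Cf$ for all $k$. By (12), there is $G>0$ such that $\|g\|\le G$ for all $k$ and all $g\in\partial f(x^k)$.

*Eventually all steps are null steps.* At a reset we have $\epsilon<\epsilon_k\le w_k$. By Lemma 3.1(ii), either $t_k=\bar t$ or $t_k>2\epsilon/G^2$. Only resets decrease the proximal parameter, so

$$t_k\ge\sigma^{-1}\min\{\bar t,\,2\epsilon/G^2\}\qquad\text{for all }k .$$

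By (14), each descent step then lowers $f$ by at least a fixed positive amount, so there are finitely many descent steps. Once they have ended, $t_k$ never increases and each reset divides it by $\sigma$. Hence there are also finitely many resets.

*Null steps cannot continue forever.* Let all iterations $k\ge K$ be null steps, with center $x$ and parameter $t$. By (11), the nonnegative sequence $(w_k)_{k\ge K}$ is nonincreasing, so $\Delta_k:=w_k-w_{k+1}\to0$. By (10) the points $y^{k+1}$ are bounded, and by (5) and (10),

$$h_k(y^{k+1})>f(x)+\alpha v_k\ \ge\ f(x)+v_k=\bar f_k(y^{k+1})\ \ge\ f(x)-2w_K. \tag{15}$$

Applying (12) to $h_k$ and $\bar f_k$ at $y^{k+1}$, we find a constant $M$ with $\|\nabla(h_k-\bar f_k)\|\le M$ for all $k\ge K$. Now $\|p^k\|>\eta$, (15) and (11) yield

$$
\begin{aligned}
(1-\alpha)t\eta^2<-(1-\alpha)v_k&<(h_k-\bar f_k)(y^{k+1})\\
&\le(h_k-\bar f_k)(z^{k+2})+M\|z^{k+2}-y^{k+1}\|\le\Delta_k+M\sqrt{2t\Delta_k}.
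\end{aligned}
$$

The right-hand side tends to zero, which is a contradiction. $\square$

**Remark 1.** Theorem 3.2 contains [13, Theorem 3.7]. Indeed, if $\mathcal L$ is bounded, then it is compact, and $f$ attains its minimum over $C$ at a point of $\mathcal L$. Since $x^{k^*}\in\mathcal L$, inequality (13) then gives

$$f(x^{k^*})-\min_Cf\le\eta\operatorname{diam}\mathcal L+\epsilon .$$

Boundedness from below cannot simply be omitted. For $f(x)=x$ on $C=\mathbb R$ and $\eta<1$, we have $p^k=1$ for all $k$, and the algorithm does not stop.

The explicit count of resets is not needed for the theorem, but it follows at once from the lemma.

**Corollary 3.3.** *Let $x$ be a stability center, and let $G>0$ bound the norms of the elements of $\partial f(x)$. The number $N$ of resets made at $x$ satisfies*

$$N\le\max\left\{1,\left\lceil\log_\sigma\frac{\bar t\,G^2}{2\epsilon}\right\rceil\right\}.$$

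*Proof.* For $r\ge2$, the $r$-th reset at $x$ occurs with $t_k=\bar t/\sigma^{r-1}<\bar t$. By (10) and Lemma 3.1(ii), $\epsilon<\bar t\,G^2/(2\sigma^{r-1})$, that is, $r-1<\log_\sigma(\bar t\,G^2/(2\epsilon))$. $\square$

The corresponding estimate in [13, Lemma 3.3] has $3\sqrt2\,L^2$ in place of $G^2/2$, where $L$ must bound the aggregate subgradients $p_f^k$ as well as the subgradient at the center.

## 4. Subgradient aggregation

To limit storage, Algorithm 4.1 of [13] uses the aggregation technique of [6]. In our notation, it changes only the update of the model in Steps 5 and 6.

**Algorithm 4.1** (aggregate version). Proceed as in Algorithm 2.1, but in Steps 5 and 6 let $\varphi_{k+1}$ be the maximum of $\bar f_k$, $h_k$ and an arbitrary, possibly empty, subset of the cuts in the current bundle.

In [13] the subset chosen at a null step must contain the cut created by the latest reset at the current center, because the reset estimate there uses this cut at all later iterations; see [13, Remark 3(ii)]. We do not impose this restriction.

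**Theorem 4.2.** *If $f$ is bounded below on $C$, then the conclusions of Theorem 3.2 and Corollary 3.3 hold for Algorithm 4.1.*

*Proof.* The arguments above use three properties of the models: each $\varphi_k$ is a finite convex minorant of $f$; inequality (7) holds after a null step; and the model after a reset is a linearization of $f$ at the center. The last two hold for Algorithm 4.1 by construction. The first follows by induction, since $\varphi_k\le f$ implies $\bar f_k\le f$, and every cut lies below $f$. $\square$

In particular, the two-piece model $\varphi_{k+1}=\max\{\bar f_k,h_k\}$ suffices.

## 5. Conclusions

Finite termination of the proximal-projection partial bundle method follows from the one-step inequality (11) and the size of the gap after a reset. For positive tolerances and an objective bounded below on the feasible set, this proves the convergence theorem of [13] with or without aggregation, and it gives a smaller bound on the number of resets. Convexity is used throughout, and the nonconvex case raised in [13] is not addressed here.
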